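# Assortment optimization under the multichannel attraction model: An exact linear program for two channels and for bipartite channel networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multichannel attraction model (MAM) of Vasilyev, Maier, and Seifert describes customers who substitute between products and switch between sales channels. Its authors formulated the two-channel assortment problem as a mixed integer linear program and left open whether the problem is NP-hard. We show that, in the absence of side constraints on the assortments, no integer variables are needed. For $n$ products, a linear program of size $O(n^2)$ describes the convex hull of the attainable sales vectors and yields optimal assortments in polynomial time. For $K$ channels, the program has size $O(K^2n^2)$ and remains exact whenever the graph along which customers switch is bipartite. For every other graph it is accurate within a factor of two. When $K$ is unbounded, no polynomial-size linear program whose constraints are independent of the unit profits achieves a smaller constant factor. Finally, for every fixed $K\ge2$ and every switching graph, we solve the problem in $O(n^{2K-1})$ arithmetic operations, whereas it is NP-hard when $K$ is part of the input.

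*Keywords:* Retailing; Omnichannel; Assortment optimization; Linear programming; Supermodularity

## 1. Introduction

A customer who cannot find a product in a store may buy a substitute, order the product from the retailer's website, or leave. The assortments of an omnichannel retailer therefore have to be chosen jointly. Vasilyev, Maier, & Seifert (2023) proposed the multichannel attraction model (MAM) for this purpose. Their main theorem states that the assortment problem with two channels and $n$ products is equivalent to a sales-based mixed integer linear program (SBMILP) with $2n$ binary variables.

That theorem gives no polynomial bound on the solving time, and its authors use a heuristic for large instances. They proved NP-hardness in the presence of a shelf-space constraint, and they argued that the unconstrained problem is probably NP-hard too. This question and the existence of an approximation scheme were left open. We know of no later work that settles them.

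Our contributions concern the unconstrained problem, and there are three.

1. We replace the SBMILP with an exact linear program (LP) of size $O(n^2)$. The two-channel problem is thus solvable in polynomial time, and it is not NP-hard unless P = NP. The LP describes the whole convex hull of attainable sales. It stays exact for any number of channels if the switching graph is bipartite, and it gives a $1/2$-approximation for every graph (Theorem 1).
2. For any fixed number $K\ge2$ of channels and any switching graph, we give an exact method with $O(n^{2K-1})$ arithmetic operations. For two channels this is $O(n^3)$ (Theorem 2).
3. We show that the LP can be inexact on every non-bipartite graph. When $K$ is unbounded, the factor two is optimal among polynomial-size LPs with profit-independent constraints, and the problem is NP-hard to approximate within any constant ratio above $16/17$ (Proposition 3 and Theorem 3).

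Section 2 reviews earlier work and Section 3 presents the model. Section 4 contains the LP and the main theorem. Section 5 treats a fixed number of channels, Section 6 gives the lower bounds, and Section 7 concludes. All proofs are in the appendices.

## 2. Theoretical background and related literature

### 2.1. Linear programs for related choice models

Gallego, Ratliff, & Shebalov (2015) introduced the general attraction model, which is the one-channel case of the MAM, and gave an exact sales-based LP for it. Such formulations usually do not survive the mixing of customer types: assortment optimization under a mixture of two multinomial logit (MNL) models is NP-hard (Rusmevichientong, Shmoys, Tong, & Topaloglu, 2014).

An exception, and the closest positive result to ours, is the exact LP of Cao, Rusmevichientong, & Topaloglu (2023) for a mixture of one MNL model and independent demand. In the MAM, that setting arises when the second channel is empty and its customers have a constant choice denominator. In our problem, all assortments and all denominators vary together.

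We use two further tools from this literature. Barré, El Housni, Ibn Brahim, Lodi, & Segev (2023) defined the *expanded revenue* of an MNL assortment as the best revenue of a superset, and proved that it is supermodular. We extend this property so that it holds jointly in the assortments of all channels. The constraints of our LP follow the 1-term relaxation of He, Liu, & Tawarmalani (2023), which combines Charnes–Cooper scaling with McCormick inequalities. That relaxation is not exact for general fractional programs. Our contribution is the proof of its exactness for the MAM.

### 2.2. Assortment optimization under the MAM

Besides the SBMILP, Vasilyev et al. (2023) gave a sorting rule for one channel when the other channel offers every product. They also defined the model for $K$ channels. Vasilyev, Maier, & Seifert (2025) considered an online store with a network of physical stores and added inventory decisions. We keep the original assumption of unlimited inventories.

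## 3. Multichannel attraction model

### 3.1. Model formulation

Let $\mathcal C=\{1,\dots,K\}$ be the set of channels and $\mathcal N=\{1,\dots,n\}$ the set of products. An assortment is a matrix $z\in\{0,1\}^{\mathcal C\times\mathcal N}$, where $z_{cj}=1$ if channel $c$ offers product $j$. Customers of type $c$ visit channel $c$ first and are described by:

- $\Lambda^c>0$, their expected number;
- $v^c_0>0$ and $v^c_j\ge0$, the attractiveness of not purchasing and of product $j$ in channel $c$;
- $u^c_{dj}\ge0$ for $d\ne c$, and $w^c_j\ge0$, the weights of seeking a missing product $j$ in channel $d$ and outside the retailer.

Define

$$\tilde v^c_j=v^c_j-w^c_j-\sum_{d\ne c}u^c_{dj},\qquad \tilde v^c_0=v^c_0+\sum_j\Big(w^c_j+\sum_{d\neq c}u^c_{dj}\Big),\qquad D^c(z)=\tilde v^c_0+\sum_j\tilde v^c_jz_{cj}.$$

The model assumes that $\tilde v^c_j\ge0$. The expected sales of product $j$ in channel $c$ are

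$$x_{cj}(z)=\frac{\Lambda^cv^c_jz_{cj}}{D^c(z)}+\sum_{d\ne c}\frac{\Lambda^du^d_{cj}(1-z_{dj})z_{cj}}{D^d(z)}.\tag{1}$$

Given unit profits $r_{cj}$, the assortment optimization problem is

$$\max_{z\in\{0,1\}^{\mathcal C\times\mathcal N}}R(z),\qquad R(z)=r\cdot x(z).\tag{2}$$

For $K=2$, this is the problem solved by the SBMILP. In statements about running times, all data are rational.

Grouping the profit by customer type gives $R=\sum_cR^c$, where $R^c=\Lambda^cN^c/D^c$ and

$$N^c(z)=\sum_j\big[r_{cj}v^c_jz_{cj}+(1-z_{cj})b^c_j(z)\big],\qquad b^c_j(z)=\sum_{d\ne c}r_{dj}u^c_{dj}z_{dj}.\tag{3}$$

The *switching graph* $G$ has vertex set $\mathcal C$. It contains the edge $\{c,d\}$ if $u^c_{dj}+u^d_{cj}>0$ for some $j$. This graph is bipartite when $K=2$. It is also bipartite for any number of online and physical stores if customers switch only between online and physical stores.

### 3.2. Model discussion

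By (1), $x_{cj}(z)$ vanishes when $z_{cj}=0$ and is nonincreasing in every other entry of $z$. Let $r^+$ be the positive part of $r$. Deleting from $z$ all pairs with negative profit gives an assortment $z'$ with $r\cdot x(z')\ge r^+\cdot x(z)$. Hence

$$\max_z r\cdot x(z)=\max_z r^+\cdot x(z).\tag{4}$$

We therefore assume $r\ge0$ unless stated otherwise. Then (3) gives the following property.

**(M)** If row $c$ of $z$ is fixed, $R^c$ is an affine function of the rows of the neighbors of $c$ in $G$. Its coefficients and its constant term are nonnegative.

Thus, adding a product to channel $c$ can lower only the profit from type $c$. This distinguishes the MAM from a mixture of MNL models, in which adding a product can lower the profit from any type.

Define the *expanded profit* of type $c$ by

$$F^c(z)=\max\{R^c(z'):\ z'\ge z,\ z'\text{ differs from }z\text{ only in row }c\}.$$

Recall that $f$ is supermodular if $f(s)+f(s')\le f(s\wedge s')+f(s\vee s')$ for all $s,s'$.

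**Proposition 1.**

*(i) Fix $c$, and set $s_{cj}=1-z_{cj}$ and $s_{dj}=z_{dj}$ for $d\ne c$. Then $F^c$ is a nondecreasing supermodular function of $s$.*

*(ii) For any $z$, one can compute in polynomial time an assortment $\hat z$, called the expansion of $z$, with $R(\hat z)\ge\sum_cF^c(z)$.*

The proof is given in Appendix A. The proposition explains the role of bipartite graphs. Complementing the variables on one side of such a graph makes all the functions $F^c$ supermodular at once. This device is classical in quadratic binary optimization (see Boros & Hammer, 2002).

## 4. Assortment optimization problem

We introduce continuous variables with the intended meanings

$$t^c=\frac1{D^c(z)},\qquad y^c_{dj}=\frac{z_{dj}}{D^c(z)},\qquad q^c_{i,dj}=\frac{z_{ci}z_{dj}}{D^c(z)},\qquad \bar z_{dj}=z_{dj}.\tag{5}$$

In the following LP, the free indices range over all $c,d\in\mathcal C$ and $i,j\in\mathcal N$, including $d=c$ and $i=j$.

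$$\max\quad r\cdot x\tag{6a}$$

$$\text{s.t.}\quad x_{cj}=\Lambda^cv^c_jy^c_{cj}+\sum_{d\ne c}\Lambda^du^d_{cj}\big(y^d_{cj}-q^d_{j,cj}\big),\tag{6b}$$

$$\tilde v^c_0t^c+\sum_i\tilde v^c_iy^c_{ci}=1,\tag{6c}$$

$$\tilde v^c_0y^c_{dj}+\sum_i\tilde v^c_iq^c_{i,dj}=\bar z_{dj},\tag{6d}$$

$$0\le q^c_{i,dj}\le y^c_{ci},\qquad y^c_{ci}+y^c_{dj}-t^c\le q^c_{i,dj}\le y^c_{dj}.\tag{6e}$$

Constraint (6c) is the usual balance constraint. Constraint (6d) is its product with $z_{dj}$, and it links the customer types through the common variables $\bar z$. The LP has $O(K^2n^2)$ variables and constraints, and its feasible region does not depend on $r$.

Constraints (6e) imply $0\le y^c_{dj}\le t^c$. It follows that $0<t^c\le1/\tilde v^c_0$, that $0\le\bar z\le1$, and that $x\ge0$.

Let $\mathcal P$ be the convex hull of all sales vectors $x(z)$, and let $\mathcal Q$ be the projection of the feasible region of (6) onto $x$. Let $\gamma(G)$ be the largest $\gamma\le1$ for which some random set $A\subseteq\mathcal C$ separates the ends of each edge with probability at least $\gamma$. For a graph with edges, this is the reciprocal of the fractional cut-covering number (see Šámal, 2015). It equals $1$ for bipartite graphs and is always at least $1/2$.

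**Theorem 1.** *Every instance of the MAM satisfies*

$$\gamma(G)\,\mathcal Q\subseteq\mathcal P\subseteq\mathcal Q.$$

*Moreover, the following hold for unit profits of any sign.*

*(i) If $G$ is bipartite, and in particular if $K=2$, then $\mathcal Q=\mathcal P$. Problems (2) and (6) have the same optimal value, and an optimal assortment can be computed in polynomial time.*

*(ii) For every $G$, an assortment whose profit is at least half the optimal value of (6) can be computed in deterministic polynomial time.*

Assortments are obtained from an optimal solution of (6), a set $A\subseteq\mathcal C$ and a number $\theta\in(0,1)$ in two steps:

1. Set $\tau_c=\theta$ for $c\in A$ and $\tau_c=1-\theta$ otherwise. Offer product $j$ in channel $c$ if $\bar z_{cj}>\tau_c$.
2. Replace the resulting assortment by its expansion.

In the bipartite case, $A$ is one side of the graph, and it suffices to try $2Kn+1$ values of $\theta$.

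To analyze this rule, write the objective of (6) as $\sum_cL^c$, where

$$L^c=\Lambda^c\sum_j\Big[r_{cj}v^c_jy^c_{cj}+\sum_{d\ne c}r_{dj}u^c_{dj}\big(y^c_{dj}-q^c_{j,dj}\big)\Big].$$

**Proposition 2.** *Take a feasible solution of (6). Define $z^{c,\tau}$ by $z^{c,\tau}_{cj}=\mathbb 1[\bar z_{cj}>\tau]$ and $z^{c,\tau}_{dj}=\mathbb 1[\bar z_{dj}>1-\tau]$ for $d\ne c$. Then*

$$L^c\le\int_0^1F^c(z^{c,\tau})\,d\tau\qquad\forall c\in\mathcal C.$$

Proposition 2 is proved in Appendix B, and Theorem 1 in Appendix C.

**Remark 1.** In choice-based network revenue management, one optimizes over probability distributions on assortments subject to linear constraints on expected sales. The attainable expected sales form the polytope $\mathcal P$. If $G$ is bipartite, adding these constraints to (6) therefore gives an exact compact formulation. This extends the sales-based LP of Gallego et al. (2015) to several channels.

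**Remark 2.** For two channels, (6) has quadratic size, whereas the SBMILP has linear size. Theorem 1 also does not cover shelf-space constraints on $z$, under which the problem is NP-hard (Vasilyev et al., 2023, Proposition 3).

## 5. Exact method for a fixed number of channels

For $\sigma\in\{0,1\}^K$, let $N^c_j(\sigma)$ be the $j$th summand of $N^c$ in (3) when column $j$ of $z$ equals $\sigma$. Let $D^c_j(\sigma)=\tilde v^c_j\sigma_c$, and collect these numbers in the vector

$$p_j(\sigma)=\big(N^c_j(\sigma),D^c_j(\sigma)\big)_{c\in\mathcal C}\in\mathbb R^{2K}.$$

The profit $R(z)$ depends only on $p(z)=\sum_jp_j(z_{\cdot j})$.

The profit is not a convex function of $p(z)$. Nevertheless, we show that in some optimal assortment all columns maximize one common linear function of $p_j(\sigma)$. The candidates can then be listed by the standard method for Minkowski sums in fixed dimension (see Gritzmann & Sturmfels, 1993).

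**Theorem 2.** *For every fixed $K\ge2$ and every switching graph, problem (2) can be solved in polynomial time, using $O(n^{2K-1})$ arithmetic operations and comparisons.*

The proof is given in Appendix D.

## 6. Limits of linear formulations

We first show that the bipartite graphs are exactly those on which (6) is always exact. Isolated channels play no role here, since they can be given zero attractiveness values.

**Proposition 3.** *Let $G=(\mathcal C,E)$ have no isolated vertices, and let $\operatorname{mc}(G)$ be the size of a maximum cut. There is an instance with two products and switching graph $G$ in which (2) has value $16|E|+\operatorname{mc}(G)$ and (6) has value at least $17|E|$. In particular, the two values differ if $G$ is not bipartite.*

The proof is given in Appendix E. The next result shows that no other compact relaxation of $\mathcal P$ has a better constant guarantee for general graphs. Its first part requires no complexity assumption.

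**Theorem 3.** *Let $0<\varepsilon<1$.*

*(i) There are $\delta>0$ and instances with arbitrarily large $K$ and $n\le K^2$ that have the following property. Every polytope whose projection $\mathcal Q'$ satisfies $\mathcal P\subseteq\mathcal Q'\subseteq(2-\varepsilon)\mathcal P$ needs at least $2^{K^\delta}$ inequalities.*

*(ii) When $K$ is part of the input, it is NP-hard to approximate (2) within any constant ratio greater than $16/17$.*

The proof, in Appendix F, transfers known lower bounds for the maximum cut problem.

## 7. Conclusions and future work

The unconstrained two-channel assortment problem under the MAM is equivalent to an LP of quadratic size. The underlying reason is the supermodularity of the expanded profit, which also gives exactness on all bipartite switching graphs. The problem is polynomially solvable if the number of channels is fixed or the switching graph is bipartite, and it is NP-hard in general.

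We leave three questions open. First, we do not know whether $\mathcal P$ has a polynomial-size exact linear formulation for three mutually connected channels. Second, the best polynomial-time approximation ratio for unbounded $K$ lies between $1/2$ and $16/17$ unless P = NP, and its value is unknown. Third, it remains to compare (6) with the SBMILP numerically.

## Appendix A. Proof of Proposition 1

Fix $c$ and omit it from superscripts. Put $a_j=r_{cj}v_j$, $V=\tilde v_0+\sum_j\tilde v_j$ and $f(s)=F^c(z)/\Lambda^c$. Note that $b_j$ is a linear function of $s$ with nonnegative coefficients.

The assortments $z'$ in the definition of $F^c(z)$ correspond to the binary vectors $\eta$ with $\eta_j=1-z'_{cj}\le s_{cj}$. For any real $\rho$,

$$N(z')-\rho D(z')=\sum_ja_j-\rho V+\sum_j\eta_j\big(\tilde v_j\rho+b_j(s)-a_j\big).\tag{A.1}$$

The maximum of (A.1) over $\eta$ equals $V(\Phi(\rho,s)-\rho)$, where

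$$\Phi(\rho,s)=\frac1V\sum_j\Big[a_j+s_{cj}\big(\tilde v_j\rho+b_j(s)-a_j\big)^+\Big].$$

This maximum is zero at $\rho=f(s)$, so $f(s)$ is a fixed point of $\Phi(\cdot,s)$. The map $\Phi(\cdot,s)$ has Lipschitz constant at most $1-\tilde v_0/V<1$. Hence the iterates $f_0=0$ and $f_{k+1}(s)=\Phi(f_k(s),s)$ converge to $f$.

Let $\mathcal M$ be the class of nondecreasing supermodular functions of $s$. It contains all constants and all coordinate functions. It is closed under nonnegative linear combinations and under limits. It has two further closure properties.

- *If $g\in\mathcal M$, then $g^+\in\mathcal M$.* Monotonicity is clear. If $g(s)$ and $g(s')$ are both positive, the supermodular inequality for $g^+$ follows from that for $g$. Otherwise, $g^+(s)+g^+(s')\le g^+(s\vee s')$ by monotonicity.
- *If $g\in\mathcal M$ and $g\ge0$, then $s_{cj}g\in\mathcal M$.* Monotonicity is again clear. If $s_{cj}=s'_{cj}$, the inequality is either trivial or the one for $g$. If $s_{cj}=1$ and $s'_{cj}=0$, it reads $g(s)\le g(s\vee s')$.

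Since $\tilde v_j\ge0$, induction gives $f_k\in\mathcal M$ for all $k$. Thus $f\in\mathcal M$, which proves (i).

For (ii), apply (A.1) with $\rho=f(s)$. It shows that $F^c(z)$ is attained by adding to row $c$ exactly the missing products with $a_j-b_j>f(s)\tilde v_j$. A missing product with $\tilde v_j=0$ is thus added when $a_j>b_j$. Among the other missing products, those added form an initial segment in descending order of $(a_j-b_j)/\tilde v_j$. This is the ordering used in Proposition 4 of Vasilyev et al. (2023). Comparing at most $n+1$ candidates therefore gives an optimal row.

Compute such a row for every $c$, always starting from the same $z$, and let $\hat z$ consist of these rows. Since $\hat z\ge z$, property (M) gives $R^c(\hat z)\ge F^c(z)$ for every $c$. ∎

## Appendix B. Proof of Proposition 2

We use the following result of Lovász (1983). If $f$ is supermodular on a binary cube and $S$ is a random binary vector with mean $\mu$, then

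$$\mathbb E f(S)\le\int_0^1f\big(\mathbb 1[\mu>\theta]\big)\,d\theta,\tag{B.1}$$

where the indicator is taken coordinatewise.

Fix $c$ and omit it from superscripts. For $\omega\in(0,t)$, define an assortment $Z(\omega)$ by

$$Z_{cj}(\omega)=\mathbb 1[\omega<y_{cj}],\qquad Z_{dj}(\omega)=\mathbb 1[\omega>t-y_{dj}]\quad(d\ne c).$$

By (6c), $\int_0^tD(Z(\omega))\,d\omega=1$. We may therefore draw $\omega$ with density $D(Z(\omega))$. Write $Z=Z(\omega)$. By (6d) and (6e),

$$\mathbb EZ_{cj}=\tilde v_0y_{cj}+\sum_i\tilde v_i\min\{y_{ci},y_{cj}\}\ge\bar z_{cj},\tag{B.2}$$

$$\mathbb EZ_{dj}=\tilde v_0y_{dj}+\sum_i\tilde v_i(y_{ci}+y_{dj}-t)^+\le\bar z_{dj}\quad(d\ne c).\tag{B.3}$$

The density cancels the denominator in $R^c$. For $d\neq c$, this gives

$$\mathbb E\frac{Z_{cj}}{D(Z)}=y_{cj},\qquad \mathbb E\frac{(1-Z_{cj})Z_{dj}}{D(Z)}=y_{dj}-(y_{cj}+y_{dj}-t)^+\ge y_{dj}-q_{j,dj}.$$

As $r\ge0$, we obtain $L^c\le\mathbb ER^c(Z)\le\mathbb EF^c(Z)$.

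Let $S$ and $\bar s$ be obtained from $Z$ and $\bar z$ by complementing row $c$. Inequalities (B.2) and (B.3) state that $\mathbb ES\le\bar s$. Regard $F^c$ as a function $f$ of $s$. Proposition 1(i) and (B.1) give

$$\mathbb EF^c(Z)\le\int_0^1f\big(\mathbb 1[\mathbb ES>\theta]\big)\,d\theta\le\int_0^1f\big(\mathbb 1[\bar s>\theta]\big)\,d\theta.$$

For all but finitely many $\theta$, the vector $\mathbb 1[\bar s>\theta]$ corresponds to the assortment $z^{c,1-\theta}$. Substituting $\tau=1-\theta$ completes the proof. ∎

## Appendix C. Proof of Theorem 1

For every assortment $z$, the values (5) together with $x=x(z)$ are feasible in (6). Hence $\mathcal P\subseteq\mathcal Q$.

Let $r\ge0$ and take an optimal solution of (6). Let $A$ be a random set that separates each edge of $G$ with probability at least $\gamma$, where $\gamma\le1$. Let $\theta$ be uniform on $(0,1)$ and independent of $A$. Define $\tau_c$ as in Section 4, and put $Z_{cj}=\mathbb 1[\bar z_{cj}>\tau_c]$.

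Fix $c$. For every value of $A$, the threshold $\tau_c$ is uniform on $(0,1)$. It is therefore independent of $A$. Condition on $\tau_c=\tau$. Then row $c$ of $Z$ equals row $c$ of $z^{c,\tau}$. For a neighbor $d$ of $c$, row $d$ of $Z$ equals row $d$ of $z^{c,\tau}$ whenever $A$ separates $c$ and $d$. This event has conditional probability at least $\gamma$.

Let $\zeta$ be a choice of row $c$ that attains $F^c(z^{c,\tau})$. This row is also admissible in the definition of $F^c(Z)$. By (M), the profit from type $c$ with row $c$ fixed at $\zeta$ has the form $\beta_0+\sum_d\beta_d(z_{d\cdot})$. Here $d$ ranges over the neighbors of $c$, and all terms are nonnegative. Consequently,

$$\mathbb E\big[F^c(Z)\mid\tau_c=\tau\big]\ge\beta_0+\gamma\sum_d\beta_d(z^{c,\tau}_{d\cdot})\ge\gamma F^c(z^{c,\tau}).$$

Integrate over $\tau$ and sum over $c$. Propositions 1(ii) and 2 give

$$\mathbb ER(\hat Z)\ge\sum_c\mathbb EF^c(Z)\ge\gamma\sum_cL^c=\gamma\max_{x\in\mathcal Q}r\cdot x.\tag{C.1}$$

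Now let $r$ have arbitrary signs. Since $\mathcal Q$ contains only nonnegative vectors, (C.1) and (4) yield

$$\gamma\max_{\mathcal Q}r\cdot x\le\gamma\max_{\mathcal Q}r^+\cdot x\le\max_{\mathcal P}r^+\cdot x=\max_{\mathcal P}r\cdot x.$$

This holds for every $r$, and $\mathcal P$ is closed and convex. The separation theorem gives $\gamma\mathcal Q\subseteq\mathcal P$, and we may take $\gamma=\gamma(G)$.

It remains to remove the randomness. If $G$ is bipartite, let $A$ be one side, so that $\gamma=1$. Otherwise, label the channels by distinct vectors in $\mathbb F_2^k$, where $k=\lceil\log_2K\rceil$. For $a\in\mathbb F_2^k$, let $A_a$ consist of the channels whose label has inner product $1$ with $a$. There are fewer than $2K$ vectors $a$, and a uniformly chosen one separates each pair of channels with probability $1/2$.

The numbers $\bar z_{cj}$ and $1-\bar z_{cj}$ divide $(0,1)$ into at most $2Kn+1$ open intervals. For fixed $A$, the assortment $Z$ is constant on each of them. We can therefore list all outcomes of positive probability in polynomial time, expand them, and keep the best. By (C.1), this proves (i) and (ii) for $r\ge0$. For general $r$, run the method with $r^+$ and then delete the pairs with negative profit. ∎

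## Appendix D. Proof of Theorem 2

Among the optimal assortments, choose $z^*$ with lexicographically largest $p(z^*)$. Put

$$\rho_c=\frac{N^c(z^*)}{D^c(z^*)},\qquad\lambda_c=\frac{\Lambda^c}{D^c(z^*)},\qquad\ell\big((N^c,D^c)_c\big)=\sum_c\lambda_c(N^c-\rho_cD^c).$$

Fix a product $j$, and let $\sigma^*$ be column $j$ of $z^*$. We claim that $\sigma^*$ lexicographically maximizes $\big(\ell(p_j(\sigma)),p_j(\sigma)\big)$ over $\sigma\in\{0,1\}^K$.

Let $\sigma$ be a lexicographic maximizer, and obtain $z'$ from $z^*$ by replacing column $j$ with $\sigma$. Write $g_c=N^c_j-\rho_cD^c_j$. The function $g_c$ takes the same value on all columns whose $c$th entry is $1$, and it is nondecreasing in every other entry. Since $N^c(z^*)=\rho_cD^c(z^*)$, we have

$$\Delta_c:=N^c(z')-\rho_cD^c(z')=g_c(\sigma)-g_c(\sigma^*).$$

Let $e_c$ be the $c$th unit vector. There are three cases.

- If $\sigma_c=\sigma^*_c$, then $D^c(z')=D^c(z^*)$.
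- If $\sigma_c=1$ and $\sigma^*_c=0$, then $D^c(z')\ge D^c(z^*)$ and $\Delta_c=g_c(\sigma^*+e_c)-g_c(\sigma^*)$. Here $\Delta_c\le0$. Otherwise, adding $j$ to channel $c$ in $z^*$ would raise $R^c$ and, by (M), lower no other $R^d$.
- If $\sigma_c=0$ and $\sigma^*_c=1$, then $D^c(z')\le D^c(z^*)$ and $\Delta_c=g_c(\sigma)-g_c(\sigma+e_c)$. Here $\Delta_c\ge0$. Otherwise, $\sigma+e_c$ would have a larger value of $\sum_d\lambda_dg_d$ than $\sigma$.

In each case, $\Delta_c/D^c(z')\ge\Delta_c/D^c(z^*)$. Therefore

$$0\ge R(z')-R(z^*)=\sum_c\frac{\Lambda^c\Delta_c}{D^c(z')}\ge\sum_c\lambda_c\Delta_c=\ell(p_j(\sigma))-\ell(p_j(\sigma^*))\ge0.$$

So equality holds throughout, and $z'$ is optimal. By the choice of $z^*$, the vector $p_j(\sigma^*)$ is lexicographically at least $p_j(\sigma)$. This proves the claim.

Add $(\epsilon,\epsilon^2,\dots,\epsilon^{2K})$ to the coefficient vector of $\ell$, with $\epsilon>0$ sufficiently small. The first coefficient is positive, so we can rescale it to $1$. Call the result $h^*$. For every $j$, distinct points $p_j(\sigma)$ have distinct values under $h^*$. By the claim, the largest value is attained at $p_j(z^*_{\cdot j})$.

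Consider the affine space $\{h\in\mathbb R^{2K}:h_1=1\}$. There are at most $4^Kn$ comparisons between $h\cdot p_j(\sigma)$ and $h\cdot p_j(\sigma')$. Each either has a constant outcome on this space or defines a hyperplane in it. On each open cell of the resulting arrangement, all outcomes are fixed. They determine a maximizing column for every product, uniquely up to columns with the same $p_j$. The cell containing $h^*$ gives an assortment $z$ with $p(z)=p(z^*)$, which is optimal.

An arrangement of $m$ hyperplanes in fixed dimension $k\ge2$ can be constructed, with its incidences, in $O(m^k)$ operations (Edelsbrunner, O'Rourke, & Seidel, 1986; Edelsbrunner, Seidel, & Sharir, 1993). Here $m=O(n)$ and $k=2K-1$.

Visit the cells by depth-first search, maintaining the outcomes of the comparisons, the chosen columns, $p(z)$ and $R(z)$. When a facet is crossed, update only the comparisons that define its hyperplane, at cost $O(1)$ each. A hyperplane contains $O(n^{2K-2})$ facets, and each facet is crossed at most twice. Summing over the $O(n)$ comparisons gives $O(n^{2K-1})$ operations, even when several comparisons define the same hyperplane. A second traversal retrieves the assortment of the best cell. Since the dimension is fixed, all numbers have polynomial encoding length. ∎

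## Appendix E. Proof of Proposition 3

Let the two products have unit profits $1$ and $4$ in every channel. For every $c$, set

$$\Lambda^c=4\deg(c),\qquad v^c_0=1,\qquad v^c_1=v^c_2=w^c_2=2,\qquad w^c_1=0.$$

Set $u^c_{d1}=1/\deg(c)$ for each neighbor $d$ of $c$, and let all other switching weights be zero. Then $D^c(z)=4+z_{c1}$.

Offering product 2 only increases the numerator, so it is optimal to offer it everywhere. Checking the cases $z_{c1}=0$ and $z_{c1}=1$ then gives

$$R^c(z)=8\deg(c)+(1-z_{c1})\sum_{d:\{c,d\}\in E}z_{d1}.$$

Hence $R(z)$ equals $16|E|$ plus the size of the cut defined by the first column of $z$.

For the LP, consider two assortments for each type $c$. Both offer product 2 everywhere. One offers product 1 only in channel $c$, and the other offers it everywhere except in $c$. Let $(t^c,y^c,q^c)$ be the average of the values (5) for these two assortments.

For every $c$, constraints (6c)–(6e) then hold with the same values $\bar z_{d1}=1/2$ and $\bar z_{d2}=1$. Define $x$ by (6b). This feasible solution has $L^c=8\deg(c)+\deg(c)/2$, so its value is $17|E|$. ∎

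## Appendix F. Proof of Theorem 3

We use two known results on maximum cuts.

- Approximating the maximum cut value within any constant ratio above $16/17$ is NP-hard (Håstad, 2001).
- For every $\varepsilon'>0$ there is $\delta'>0$ such that no LP relaxation of size less than $2^{m^{\delta'}}$ has integrality gap below $2-\varepsilon'$ for maximum cut on $m$ vertices (Kothari, Meka, & Raghavendra, 2017, Corollary 1.3). Here a relaxation is a polytope that depends only on $m$ and contains a point for each cut. Each graph supplies a linear objective that equals the cut value at these points.

We embed maximum cut in the MAM without the additive term of Proposition 3. Customers will switch along an acyclic layered digraph that is almost balanced. Directed cuts in acyclic digraphs were studied by Alon, Bollobás, Gyárfás, Lehel, & Scott (2007).

*Construction.* Fix an integer $W\ge2$, and put

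$$T=W^2,\qquad B=mW^2,\qquad M=4WB,\qquad\kappa(k,l)=(W-|k-l|)^+.$$

The channels are the pairs $(a,k)$ with vertex $a\in\{1,\dots,m\}$ and layer $k\in\{1,\dots,T\}$. Whenever $a\ne b$ and $k<l<k+W$, there is an arc $e$ from $(a,k)$ to $(b,l)$ with weight $\kappa_e=\kappa(k,l)$. Each arc is a product. Thus $K=mW^2$ and $n\le K^2$.

For an arc $e=(c,d)$, set $v^c_e=u^c_{de}=\kappa_e$ and $v^d_e=M$. All other product parameters are zero. Set $\Lambda^{(a,k)}=M^{-k}$. The arcs leaving a channel have total weight less than $B$, so we can choose $v^c_0>0$ such that $\tilde v^c_0=B$. Then $D^c(z)=B+M\sum_{e\text{ entering }c}z_{ce}$. For $e=(c,d)$, equation (1) gives

$$\frac{B}{\Lambda^c}x_{de}(z)=\kappa_e(1-z_{ce})z_{de}\frac{B}{D^c(z)}+B\,\frac{\Lambda^d}{\Lambda^c}\,\frac{Mz_{de}}{D^d(z)}.\tag{F.1}$$

Let $E_{ab}$ be the set of arcs between copies of $a$ and copies of $b$, in either direction. Define

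$$S=\sum_{1\le k<l\le T}\kappa(k,l),\qquad\varphi_{ab}(x)=\frac1S\sum_{e=(c,d)\in E_{ab}}\frac B{\Lambda^c}x_{de}.$$

We have $|E_{ab}|\le2W^3$ and $S\ge(T-W)W(W-1)/2=W^2(W-1)^2/2$.

*From cuts to assortments.* Let $\xi\in\{0,1\}^m$. If $\xi_a=1$, let each copy of $a$ offer exactly the products whose arcs enter it. Otherwise, let it offer nothing. Call this assortment $z^\xi$. If $\xi_a=0$ and $\xi_b=1$, then (F.1) is at least $\kappa_e$ for every arc $e$ from a copy of $a$ to a copy of $b$. Hence

$$\varphi_{ab}(x(z^\xi))\ge|\xi_a-\xi_b|.\tag{F.2}$$

*From assortments to cuts.* Let $z$ be arbitrary. Put $o_c=1$ if channel $c$ offers a product whose arc enters $c$, and $o_c=0$ otherwise.

The first term of (F.1) is at most $\kappa_eo_d$ if $o_c=0$, and at most $(W-1)B/M$ if $o_c=1$. The second term is at most $B/M$. So (F.1) is at most $\kappa_e(1-o_c)o_d+1/4$. Since $2(1-o_c)o_d=|o_c-o_d|+o_d-o_c$, we obtain

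$$2S\varphi_{ab}(x(z))\le\sum_{k,l}\kappa(k,l)\,|o_{(a,k)}-o_{(b,l)}|+\sum_{e=(c,d)\in E_{ab}}\kappa_e(o_d-o_c)+W^3.\tag{F.3}$$

Within $E_{ab}$, the incoming weight of a channel is at most $W(W-1)/2$. Outside the last $W$ layers, the outgoing weight of a copy of $a$ or $b$ equals this number. The second sum in (F.3) is therefore at most $2W\cdot W^2/2=W^3$.

Let $H$ be a graph on $\{1,\dots,m\}$ with edge weights $\omega_{ab}\ge0$ and maximum cut weight $\operatorname{mc}(H)$. There are $T+W-1$ intervals of $W$ consecutive integers that meet $\{1,\dots,T\}$. Exactly $\kappa(k,l)$ of them contain both $k$ and $l$.

Let $J$ be the intersection of one such interval with $\{1,\dots,T\}$. Choose a layer $k_a\in J$ uniformly and independently for each vertex $a$. The values $o_{(a,k_a)}$ define a random cut of $H$, whose expected weight is at most $\operatorname{mc}(H)$. Thus

$$\sum_{a<b}\omega_{ab}\sum_{k,l\in J}|o_{(a,k)}-o_{(b,l)}|\le W^2\operatorname{mc}(H).$$

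Sum this over all intervals, and use (F.3) together with $\sum_{a<b}\omega_{ab}\le2\operatorname{mc}(H)$. This gives

$$2S\sum_{a<b}\omega_{ab}\varphi_{ab}(x(z))\le\big((T+W)W^2+4W^3\big)\operatorname{mc}(H)=W^3(W+5)\operatorname{mc}(H).$$

Combining this with (F.2) and the lower bound on $S$, we conclude that

$$\operatorname{mc}(H)\le\max_{x\in\mathcal P}\sum_{a<b}\omega_{ab}\varphi_{ab}(x)\le\alpha_W\operatorname{mc}(H),\qquad\alpha_W=\frac{W(W+5)}{(W-1)^2}.\tag{F.4}$$

*Conclusion.* The objective in (F.4) has the form $r\cdot x$ with $r\ge0$. For fixed $W$, the instance can be built in polynomial time. Since $\alpha_W\to1$ as $W\to\infty$, part (ii) follows from Håstad's result.

For part (i), fix $W$ such that $(2-\varepsilon)\alpha_W<2-\varepsilon/2$. The polytope $\mathcal P$ depends only on $m$ and $W$, because $H$ enters only through the profits. Given a polytope with projection $\mathcal Q'$ as in the theorem, add variables $\eta_{ab}$ for $a<b$ and the inequalities $0\le\eta_{ab}\le\varphi_{ab}(x)$. There are at most $m^2$ of these.

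By (F.2) and $\mathcal P\subseteq\mathcal Q'$, each cut $\xi$ has a feasible point with $\eta_{ab}=|\xi_a-\xi_b|$. By (F.4) and $\mathcal Q'\subseteq(2-\varepsilon)\mathcal P$, the maximum of $\sum_{a<b}\omega_{ab}\eta_{ab}$ is at most $(2-\varepsilon)\alpha_W\operatorname{mc}(H)$.

We have thus obtained an LP relaxation of maximum cut with integrality gap below $2-\varepsilon/2$. For infinitely many $m$, the original polytope therefore needs at least $2^{m^{\delta'}}-m^2$ inequalities. Since $K=mW^2$ with $W$ fixed, part (i) holds with $\delta=\delta'/2$. ∎
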